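# Lipschitz Continuity of inf-Projections over Nonconvex Sets: Polytopes and Perforated Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets showed that a linearly constrained program over a convex polytope has a locally Lipschitz inf-projection whenever its parametrized objective is locally Lipschitz. We determine which compact sets, infinite and not contained in a line, can replace the polytope when this conclusion is required for all constraint matrices. If the objectives include $|x-w|^q$, with parameter $w$, for some $q\in[1,2)$, no other set can. For $C^{1,1}$ objectives, the admissible sets are exactly the polytopes with disjoint open convex holes that satisfy a chord condition. In $\mathbb R^n$, $n\ge2$, these include a set of Hausdorff dimension $n-1$ on which epi-sub-Lipschitz continuity fails near every parameter value, for every matrix of rank strictly between $0$ and $n$.

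**Keywords:** inf-projection, marginal function, Lipschitz continuity, sub-Lipschitz continuity, polytope, reverse convex constraint, packing

## 1. Introduction

We are concerned with the family of programs

$$\min\ f_0(w,x)\quad\text{so that}\quad Ax=u,\quad x\in D\subset\mathbb R^n,$$

where $D$ is nonempty and compact, $A$ is an $m\times n$ matrix, and $(w,u)\in\mathbb R^d\times\mathbb R^m$ is the perturbation. Let $f((w,u),x)$ equal $f_0(w,x)$ at feasible points and $\infty$ elsewhere. The optimal value is the *inf-projection*

$$p(w,u)=\inf_x f((w,u),x),\qquad \operatorname{dom}p=\mathbb R^d\times A(D).$$

Wets [10, Proposition 4.4] proved that $p$ is locally Lipschitz on its domain when $D$ is a convex polytope and $f_0$ is locally Lipschitz. He derived this from a general criterion [10, Theorem 3.4], whose main hypothesis is the local epi-sub-Lipschitz continuity of $(w,u)\mapsto f((w,u),\cdot)$. How much of the polyhedrality of $D$ does the conclusion really need?

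A small example shows that the answer depends on the objective. Remove the open unit disc from $[-2,2]^2$, and minimize $|x_1|^q$ subject to $x_2=u$. The optimal value is $\max\{0,1-u^2\}^{q/2}$. The feasible set moves like a square root at $u=\pm1$, so Wets' criterion doesn't apply, and for $q<2$ the value isn't Lipschitz. For $q=2$, it is.

This turns out to be the general picture. Suppose $D$ is infinite and not contained in a line; the remaining cases are trivial.

- If $D$ isn't a convex polytope and $1\le q<2$, then for a suitable single linear constraint the objective $|x-w|^q$ has an inf-projection that isn't locally Lipschitz (Theorem 4.3). So for locally Lipschitz objectives, and even for those with Hölder continuous gradients, Wets' proposition extends to no other such $D$.
- The inf-projection is locally Lipschitz for all $A$ and all $C^{1,1}$ objectives if and only if $D$ is a polytope with disjoint open convex holes satisfying a chord condition (Theorem 4.6). Any family of disjoint balls may be removed, and the Lipschitz estimate doesn't depend on their number (Theorem 3.1).
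- One can remove so much from an $n$-dimensional polytope that only a set of Hausdorff dimension $n-1$ remains, and this is the least possible. For that set, Wets' criterion fails near every parameter value whenever $0<\operatorname{rank}A<n$, while its conclusion holds for every $C^{1,1}$ objective (Theorem 5.2).

The closest earlier result is that of Walkup and Wets [9]: among closed *convex* sets, polyhedra are characterized by the Lipschitz continuity of their parallel cross-sections. Theorem 4.3 shows that, for compact sets and apart from the trivial cases, convexity is a consequence rather than a hypothesis.

Later sufficient conditions, such as those of Reem, Reich and De Pierro [7] and of Mehlitz and Minchenko [6], obtain the Lipschitz continuity of $p$ from a Lipschitzian property of the feasible sets. That property is absent in Theorem 5.2. For the Hölder behavior of feasible sets in degenerate situations, see Gfrerer and Klatte [3]. Yang, Anstreicher and Burer [11] found nonintersecting ellipsoidal holes to be harmless in a different respect, the exactness of semidefinite relaxations of quadratic programs.

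Section 2 collects the definitions and tools. Section 3 proves the Lipschitz estimate, Section 4 the two characterizations, and Section 5 constructs the examples.

## 2. The variational setting

The notation follows [8]. In particular, $\operatorname{con}$ denotes the convex hull and $d(x,C)$ the distance from $x$ to $C$. Polytopes are convex, and a set is *collinear* if it lies in a line. A function is $C^{1,1}$ if it is differentiable with a locally Lipschitz gradient. The feasibility mapping is

$$S_A(u)=\{x\in D\mid Ax=u\}.$$

When $A$ has the single row $a$, we write $S_a$, and $\langle a,D\rangle$ for $A(D)$.

**Definition 2.1** (stable sets). The set $D$ is *stable* for $f_0$ if, for every matrix $A$, the inf-projection $p$ is locally Lipschitz relative to $\operatorname{dom}p$. It is *1-stable* for $f_0$ if this holds for every $A$ with one row.

In either case, $p$ is then Lipschitz on each compact subset of its domain. Finite sets and collinear sets are stable for every locally Lipschitz $f_0$. Indeed, in the first case $A(D)$ is finite, and in the second $A$ is either constant or injective on the line. Either way, $S_A$ is Lipschitz on $A(D)$.

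**Proposition 2.2** (cross-sections of polytopes, [4, 9]). *For a polytope $P$ and a matrix $A$ there is a constant $h=h(P,A)$ with the following property. For all $x\in P$ and $u'\in A(P)$, some $x'\in P$ satisfies $Ax'=u'$ and $|x'-x|\le h|u'-Ax|$.*

Our test objectives are functions of the distance. A *profile* is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. A profile is continuous and strictly increasing, and

$$\psi(1+\delta)-\psi(1)\ge\psi(1)\delta\qquad(\delta\ge0).\tag{2.1}$$

The objective $f_\psi(w,x)=\psi(|x-w|)$ is locally Lipschitz, and its inf-projection is

$$p(w,u)=\psi\big(d(w,S_A(u))\big).\tag{2.2}$$

**Definition 2.3** (openness). A linear map $A$ is *open on $D$* if $d(x,S_A(u^k))\to0$ whenever $x\in D$, $u^k\in A(D)$ and $u^k\to Ax$.

**Lemma 2.4** (inheritance of openness).

(a) *If $D$ is stable for $f_\psi$, every linear map is open on $D$. If $D$ is 1-stable for $f_\psi$, every linear functional is.*

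(b) *If every linear functional is open on $D$, the same is true on $T(D)$ for every linear map $T$.*

(c) *If every linear map is open on $D$ and the two-dimensional plane $\Pi$ meets $D$, then every linear functional is open on $D\cap\Pi$.*

**Proof:** For (a), take $w=x$ in (2.2). For (b) and a functional $a$, use the openness of $a\circ T$ on $D$ and apply $T$ to the resulting points. For (c), write $\Pi=\{x\mid Qx=c\}$ and use the openness of $x\mapsto(\langle a,x\rangle,Qx)$ along sequences whose second component is $c$. □

**Definition 2.5** (perforated polytopes). A *perforated polytope* is a set

$$D=P\setminus\bigcup_iH_i,$$

where $P$ is a polytope of dimension at least two and the *holes* $H_i$ are pairwise disjoint, nonempty, open, convex subsets of $P$. There may be no holes, finitely many or countably many.

The *chord condition* holds in the direction of a unit vector $e$, with constant $\kappa$, if

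$$|s|\le\kappa\,|\langle\nu,e\rangle|\tag{2.3}$$

whenever $H$ is a hole, $\nu$ is an outer unit normal to $H$ at $x\in\operatorname{bdry}H$, and $x-se\in\operatorname{cl}H$. The set $D$ *satisfies the chord condition* if it does so in every direction, with a constant that may depend on the direction but not on the hole. Openness, boundaries, normals and directions are all taken relative to the affine hull of $P$.

Thus a chord of length $|s|$ must meet the boundary of its hole at an angle whose sine is at least $|s|/\kappa$. Note that $D$ is compact and contains $\operatorname{bdry}P$ and every $\operatorname{bdry}H_i$. Restricting $A$ and $f_0(w,\cdot)$ to the affine hull of $D$ changes nothing in the problem, so we may assume that this hull is $\mathbb R^n$.

**Example 2.6** (intersections of balls). If each hole is an intersection of finitely many open balls of radius at most $R$, the chord condition holds in every direction with $\kappa=2R$.

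**Detail.** Let $\nu_j$ be the outer unit normals at $x$ of those balls whose boundaries contain $x$. Since $x-se$ lies in each of their closures, $s^2\le2Rs\langle\nu_j,e\rangle$. One has $\nu=\sum\lambda_j\nu_j$ with $\lambda_j\ge0$, and $|\nu|=1$ forces $\sum\lambda_j\ge1$. Hence $s^2\le 2Rs\langle\nu,e\rangle$. □

## 3. Lipschitz continuity

When a chord of a hole is short, its endpoints can move very fast as $u$ varies. But if one endpoint is a minimizer, comparison with the other shows that a smooth objective is nearly stationary along the chord. The chord condition makes these two effects cancel.

**Theorem 3.1** (Lipschitz estimate on perforated polytopes). *Let $D\subset\mathbb R^n$ be a perforated polytope with $P=\operatorname{con}D$ of dimension $n$. Suppose the chord condition holds, with constant $\kappa$, in the direction of some unit vector $e\in\ker A$. Let $g$ be differentiable near $P$, with $|\nabla g|\le G$ on $P$ and $\nabla g$ Lipschitz on $P$ with constant $L$. Then $A(D)=A(P)$, and*

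$$\varphi(u)=\min\{g(x)\mid x\in S_A(u)\}$$

*is Lipschitz on $A(P)$ with constant $h(P,A)\,(G+\kappa L)$.*

**Proof:** A line parallel to $e$ that meets $P$ also meets $\operatorname{bdry}P\subset D$. Hence $A(D)=A(P)$.

*Reduction to finitely many holes.* Choose $c_i\in H_i$ and, for $k\ge2$, put

$$H_i^k=c_i+(1-1/k)(H_i-c_i),\qquad D^k=P\setminus\bigcup_{i\le k}H_i^k.$$

The sets $H_i^k$ satisfy (2.3) with the same $\kappa$, and $\operatorname{cl}H_i^k\subset H_i$. The compact sets $D^k$ decrease to $D$, so their value functions converge pointwise to $\varphi$. We may therefore assume that there are finitely many holes, with pairwise disjoint closures contained in $\operatorname{int}P$.

*A one-sided estimate.* Put $K=h(P,A)(G+\kappa L)$. We claim that for all $u,u'\in A(P)$,

$$\liminf_{t\searrow0}\frac{\varphi(u+t(u'-u))-\varphi(u)}{t}\le K|u'-u|.\tag{3.1}$$

Let $x$ be a minimizer for $u$. Take $x'$ from Proposition 2.2 and set $v=x'-x$. If $x+tv\in D$ for arbitrarily small $t>0$, the left side of (3.1) is at most $G|v|$, and we are done.

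Otherwise, $x+tv$ lies in one hole $H$ for all $t$ in some interval $(0,t_0]$, and $x\in\operatorname{bdry}H$. Let $\nu$ be an outer unit normal to $H$ at $x$, and choose the sign of $e$ so that $\langle\nu,e\rangle\ge0$.

Let's first show that $\gamma=\langle\nabla g(x),e\rangle$ satisfies

$$\gamma\le\tfrac12\kappa L\langle\nu,e\rangle.\tag{3.2}$$

We may suppose $\gamma>0$. For small $s>0$, the point $x-se$ lies in $P$ and has a smaller value of $g$ than $x$. It therefore isn't in $D$, and so it lies in $H$. Let $x-\bar se\in\operatorname{bdry}H\subset D$ be the other end of this chord. By minimality,

$$0\le g(x-\bar se)-g(x)\le-\bar s\gamma+\tfrac12L\bar s^2.$$

Thus $\gamma\le L\bar s/2$, and (2.3) gives (3.2).

For $0<t\le t_0$, define

$$\beta(t)=\sup\{s\mid x+tv+se\in H\}>0,\qquad z_t=x+tv+\beta(t)e.$$

Then $z_t\in\operatorname{bdry}H\subset D$ and $Az_t=u+t(u'-u)$. Moreover,

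$$g(z_t)-g(x)\le tG|v|+\gamma\beta(t)+\tfrac12L\big(t|v|+\beta(t)\big)^2.\tag{3.3}$$

Suppose $\langle\nu,e\rangle>0$. From $\langle\nu,z_t-x\rangle\le0$ we get $\beta(t)\langle\nu,e\rangle\le t|v|$. By (3.2), the right side of (3.3) is at most $t(G+\kappa L/2)|v|+O(t^2)$.

Suppose instead that $\langle\nu,e\rangle=0$, so that $\gamma\le0$. The function $\beta$ is concave and bounded. Since $x+\beta(0+)e\in\operatorname{cl}H$, condition (2.3) at $x$ gives $\beta(0+)=0$.

Let $t<t_0$ be a point where $\beta$ is differentiable, and let $\nu_t$ be an outer unit normal to $H$ at $z_t$. The function $\tau\mapsto\langle\nu_t,z_\tau\rangle$ is maximal at $t$, so

$$\langle\nu_t,v\rangle+\beta'(t)\langle\nu_t,e\rangle=0.$$

Condition (2.3) at $z_t$ gives $\beta(t)\le\kappa|\langle\nu_t,e\rangle|$. Consequently $|\beta\beta'|\le\kappa|v|$ almost everywhere, and integration yields $\beta(t)^2\le2\kappa|v|t$. The right side of (3.3) is then at most $t(G+\kappa L)|v|+o(t)$.

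Since $|v|\le h(P,A)|u'-u|$, this proves (3.1).

*Conclusion.* By compactness of $D$, the function $\theta(t)=\varphi(u+t(u'-u))$ is lower semicontinuous on $[0,1]$. Applying (3.1) to the pair $u+t(u'-u)$, $u'$ shows that its lower right derivative at each $t<1$ is at most $K|u'-u|$.

For $C>K|u'-u|$, the set $\{t\mid\theta(t)\le\theta(0)+Ct\}$ is closed and contains $0$. Its largest element can only be $1$. Hence $\varphi(u')-\varphi(u)\le K|u'-u|$, and we may exchange $u$ and $u'$. □

**Corollary 3.2** (stability of perforated polytopes). *A perforated polytope that satisfies the chord condition is stable for every $C^{1,1}$ objective.*

**Proof:** Assume that the affine hull of $D$ is $\mathbb R^n$. If $A$ is injective, $S_A$ is Lipschitz and the assertion is immediate. Otherwise, apply Theorem 3.1 to $g=f_0(w,\cdot)$, with $G$ and $L$ uniform for $w$ in a bounded set. The dependence on $w$ is controlled by

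$$|p(w,u)-p(w',u)|\le\max_{x\in D}|f_0(w,x)-f_0(w',x)|.\qquad\square$$

## 4. Necessary conditions

No connectedness is assumed of $D$, so the first task is to exclude sets such as Cantor sets. Openness alone is enough for this.

**Lemma 4.1** (no gaps). *Let $D$ be compact, infinite and not collinear, and suppose every linear functional is open on $D$. Then $\langle a,D\rangle$ is an interval for every $a$, and every local maximizer of a linear functional on $D$ is a global maximizer.*

**Proof:** We first show that a set $E\subset\mathbb R^2$ with these properties is connected.

*Step 1. If $W\subset E$ is nonempty, and both open and closed in $E$, then*

$$Z=\{z\in E\setminus\operatorname{con}W\mid W\cup\{z\}\text{ is not collinear}\}$$

*is countable.*

For $z\in E$ and an angle $\theta$, put $a_\theta=(\cos\theta,\sin\theta)$ and

$$g_z(\theta)=\langle a_\theta,z\rangle-\max_{y\in W}\langle a_\theta,y\rangle.$$

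Each $g_z$ is Lipschitz with constant $\delta=\operatorname{diam}E$.

For each $\theta$ there is $\eta(\theta)>0$ such that no $z\in E$ has $0<g_z(\theta)<\eta(\theta)$. Otherwise, openness at a maximizer $y\in W$ of $a_\theta$ would produce points of $E$ arbitrarily near $y$, hence in $W$, at which $a_\theta$ is larger than at $y$.

For $z\in Z$, the set $\{\theta\mid g_z(\theta)>0\}$ is the trace on the circle of a nonempty open convex cone not containing $0$. It is therefore an arc $(\alpha_z,\beta_z)$ of length at most $\pi$, and $g_z$ vanishes at both ends.

Let $Z_j$ consist of the $z\in Z$ for which this arc is longer than $1/j$ and $\eta(\alpha_z)>\delta/j$. If $z,z'\in Z_j$ and $\alpha_{z'}=\alpha_z+t$ with $0<t<1/j$, then

$$0<g_z(\alpha_{z'})\le\delta t<\eta(\alpha_{z'}),$$

which is impossible. So $\alpha_z$ takes finitely many values on each $Z_j$, and countably many on $Z=\bigcup Z_j$. By symmetry, the same holds for $\beta_z$.

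The arc can't have length $\pi$, because $g_z(\alpha_z)=g_z(\alpha_z+\pi)=0$ would make $W\cup\{z\}$ collinear. Hence the two linear equations $g_z(\alpha_z)=g_z(\beta_z)=0$ determine $z$ from the pair $(\alpha_z,\beta_z)$. This proves Step 1.

*Step 2. The set $E$ has no isolated point.* Openness of a functional that is constant on a line $\ell$ gives the following rule: if one point of $E\cap\ell$ is a limit of points of $E\setminus\ell$, then every point of $E\cap\ell$ is.

Suppose $z$ is isolated. Let $x$ be an accumulation point of $E$, and let $\ell$ be the line through $x$ and $z$. By the rule, $W=E\cap\ell$ is open in $E$, and it is also closed.

Take $y\in E\setminus\ell$. The points of $E\setminus\{x\}$ near $x$ lie on $\ell$, so they are off the line through $x$ and $y$. By the rule again, $y$ isn't isolated. Thus $E\setminus\ell$ is nonempty, compact and without isolated points, hence uncountable. But $E\setminus\ell=Z$, contradicting Step 1.

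*Step 3. The set $E$ is connected.* Suppose $E$ is the union of disjoint nonempty compact sets $W$ and $W'$. Label them so that $W'$ contains an extreme point of $\operatorname{con}E$. This point isn't in $\operatorname{con}W$.

If $W$ isn't collinear, then $Z=E\setminus\operatorname{con}W$. If $W$ lies in a line $\ell$, then $Z=E\setminus\ell$, since $W$ has more than one point by Step 2. In both cases $Z$ is nonempty and open in $E$. It is therefore uncountable by Step 2, contradicting Step 1.

*Step 4. The general case.* Choose a countably infinite subset of $D$ that contains three noncollinear points. Almost every $2\times n$ matrix $T$ is injective on this subset and keeps the three points noncollinear. For such $T$, the set $T(D)$ is connected by Lemma 2.4(b) and Step 3.

Taking first rows, we see that $\langle a,D\rangle$ is an interval for a dense set of vectors $a$. Passing to Hausdorff limits gives this for all $a$.

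Finally, if $x\in D$ doesn't maximize $a$ on $D$, all values slightly above $\langle a,x\rangle$ are attained. By openness, they are attained near $x$. So $x$ isn't a local maximizer. □

The next lemma is a variant of the converse in [9]. Its inequality (4.1) says that every linear functional has weak sharp maxima, in the terminology of Burke and Ferris [2].

**Lemma 4.2** (the convex hull). *If a compact set $D$ is 1-stable for $f_\psi$ for some profile $\psi$, then $P=\operatorname{con}D$ is a polytope.*

**Proof:** For a vector $a$, let $\sigma(a)$ be its maximum on $P$, and let $F(a)$ be the set of maximizers. Let $K$ be a Lipschitz constant of the inf-projection for the constraint $\langle a,x\rangle=u$, on the compact set $\{w\mid d(w,D)\le1\}\times\langle a,D\rangle$.

Given $x\in D$ with $\delta=d(x,F(a))>0$, let $\bar x$ be its projection on $F(a)$, and put $w=x+(x-\bar x)/\delta$. Then $d(w,F(a))=1+\delta$, so

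$$p(w,\sigma(a))\ge\psi(1+\delta),\qquad p(w,\langle a,x\rangle)\le\psi(1).$$

By (2.1), there is $K_a>0$ such that

$$d(x,F(a))\le K_a\big(\sigma(a)-\langle a,x\rangle\big)\tag{4.1}$$

for all $x\in D$. By convexity, (4.1) holds for all $x\in P$.

We show, by induction on the dimension, that a compact convex set $P$ satisfying (4.1) for every $a$ is a polytope. Dimension $0$ is trivial. Let $|a'-a|<1/K_a$ and $x\in F(a')$, and let $\bar x$ be the projection of $x$ on $F(a)$. Then

$$0\le\langle a',x-\bar x\rangle\le\big(|a'-a|-1/K_a\big)|x-\bar x|,$$

so $x=\bar x$. Hence $F(a')\subset F(a)$.

This has two consequences. First, for any $c$ and small $\varepsilon>0$, the set $F(a+\varepsilon c)$ consists of the maximizers of $c$ on $F(a)$. Restricting (4.1) for $a+\varepsilon c$ to $F(a)$ shows that $F(a)$ inherits property (4.1).

Second, by compactness of the set of unit vectors parallel to the affine hull of $P$, finitely many proper faces $F(a)$ cover the relative boundary of $P$. These faces are polytopes by induction, so $P$ has finitely many extreme points. □

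**Theorem 4.3** (rigidity below $C^{1,1}$). *Let $D\subset\mathbb R^n$ be compact, infinite and not collinear. Let $\psi$ be a profile with $\limsup_{r\searrow0}\psi(r)/r^2=\infty$, for instance $\psi(r)=r^q$ with $1\le q<2$. The following are equivalent:*

(a) *$D$ is stable for every locally Lipschitz objective;*

(b) *$D$ is 1-stable for $\psi(|x-w|)$;*

(c) *$D$ is a polytope.*

**Proof:** That (c) implies (a) is [10, Proposition 4.4], and (a) trivially implies (b). Assume (b). By Lemma 4.2, it suffices to prove that $D$ is convex. We use a nearest-point argument of the classical Bunt–Motzkin kind.

Suppose $y\in\operatorname{con}D\setminus D$. Let $\bar x\in D$ be nearest to $y$, and put $r=|y-\bar x|$, $a=(y-\bar x)/r$ and $\bar u=\langle a,\bar x\rangle$. By Lemmas 2.4(a) and 4.1, the set $\langle a,D\rangle$ is an interval, and so it contains $[\bar u,\bar u+r]$. For $0<t<r$ and $z\in S_a(\bar u+t)$,

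$$r^2\le|z-y|^2=|z-\bar x|^2-2rt+r^2.\tag{4.2}$$

Therefore $p(\bar x,\bar u+t)\ge\psi(\sqrt{2rt})$, whereas $p(\bar x,\bar u)=0$. The quotient $\psi(\sqrt{2rt})/t$ is unbounded as $t\searrow0$, contradicting (b). □

For $\psi(r)=r^2$ the last step breaks down, and we have to find out what can be missing from $\operatorname{con}D$. The following planar lemma is of a kind familiar from the study of the two-piece property; see Banchoff [1].

**Lemma 4.4** (triangles). *Let $E\subset\mathbb R^2$ be compact, and suppose every local maximizer of a linear functional on $E$ is global.*

(a) *If $y_0\in\operatorname{con}E$ and the segments $[y_0,y_1]$ and $[y_0,y_2]$ miss $E$, then $[y_1,y_2]$ misses $E$.*

(b) *The boundary of $\operatorname{con}E$ is contained in $E$.*

**Proof:** (a) We may assume that the three points span a triangle $\Delta$. Let $l$ be the affine function with $l(y_0)=1$ and $l(y_1)=l(y_2)=0$. If $\Delta$ meets $E$, let $x$ maximize $l$ on $\Delta\cap E$.

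Since $x$ lies on neither side through $y_0$, all points near $x$ at which $l>l(x)$ belong to $\Delta$. So $x$ is a local maximizer of $l$ on $E$. But $l(x)<l(y_0)\le\max_El$, a contradiction.

(b) Suppose a boundary point $y_0$ isn't in $E$. A supporting line at $y_0$ contains some $x\in E$. Choose $y_1$ strictly on the inner side of this line, so close to $y_0$ that $[y_0,y_1]$ misses $E$. The point $y_2=2x-y_1$ lies strictly on the outer side, so $[y_0,y_2]$ misses $E$ as well. Yet $x\in[y_1,y_2]$, contradicting (a). □

**Proposition 4.5** (the holes are interior and convex). *Let $n\ge2$, and let $D\subset\mathbb R^n$ be an infinite compact set whose convex hull $P$ is an $n$-dimensional polytope. If every linear map is open on $D$, then $D$ is a perforated polytope.*

**Proof:** We first show that every proper face of $P$ lies in $D$. The vertices clearly do.

Let $F$ be an edge, exposed by $a$. Take $c$ nonconstant on $F$, and put $Tx=(\langle a,x\rangle,\langle c,x\rangle)$. If $Tx$ locally maximizes a functional $l$ on $T(D)$, with $x\in D$, then $x$ locally maximizes $l\circ T$ on $D$. By Lemma 4.1, Lemma 4.4 therefore applies to $T(D)$.

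For $y\in F$, the point $Ty$ is on the boundary of $\operatorname{con}T(D)$, so $Ty=Tx$ for some $x\in D$. The first coordinate forces $x\in F$, and the second then forces $x=y$. Thus $F\subset D$.

Now let $F$ be a face of dimension $k$, with $2\le k<n$, and assume that all faces of smaller dimension lie in $D$. Let $y$ be in the relative interior of $F$. Choose a vertex $x_1$ of $F$ and an edge $J$ of $P$ at $x_1$ that isn't contained in $F$. The line through $J$ meets the affine hull of $F$ only at $x_1$.

The ray from $x_1$ through $y$ leaves $F$ at a point $x_2\in D$. Let $\Pi$ be the plane through $J$ and $y$. The set $E=D\cap\Pi$ contains $J$ and $x_2$, so it is infinite and not collinear. By Lemmas 2.4(c) and 4.1, Lemma 4.4 applies to $E$ in the plane $\Pi$.

We have $y\in[x_1,x_2]\subset\operatorname{con}E$. A functional that exposes $F$ is nonconstant on $\Pi$ and is maximized over $\operatorname{con}E$ at $y$. So $y$ is a boundary point of $\operatorname{con}E$, and $y\in D$. This completes the induction and proves $\operatorname{bdry}P\subset D$.

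The set $O=P\setminus D$ is therefore open. Suppose $[y_0,y_1]$ and $[y_0,y_2]$ lie in $O$ and span a plane $\Pi$. Then $D\cap\Pi$ contains the relative boundary of the polygon $P\cap\Pi$. So it is infinite and not collinear, and its convex hull contains $y_0$. Lemmas 2.4(c), 4.1 and 4.4(a) give $[y_1,y_2]\subset O$. The same conclusion is trivial if the three points are collinear.

Any two points of a component of $O$ are joined by a polygonal path in $O$, and this path can now be shortened repeatedly to a segment. Hence the components of $O$ are convex. □

**Theorem 4.6** (the stable sets for $C^{1,1}$ objectives). *Let $D\subset\mathbb R^n$ be compact, infinite and not collinear. The following are equivalent:*

(a) *$D$ is stable for every $C^{1,1}$ objective;*

(b) *$D$ is stable for $|x-w|^2$;*

(c) *$D$ is a perforated polytope that satisfies the chord condition.*

**Proof:** Corollary 3.2 shows that (c) implies (a), and (a) trivially implies (b).

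Assume (b). Restricting $x$ and $w$ to the affine hull of $D$, we may suppose that this hull is $\mathbb R^n$. By Lemma 2.4(a), Lemma 4.2 and Proposition 4.5, $D$ is a perforated polytope. Put $P=\operatorname{con}D$.

Fix a unit vector $e$, and let $A$ be the orthogonal projection onto $e^\perp$. Then $A(D)=A(P)$, and $p(w,u)=d(w,S_A(u))^2$ has a Lipschitz constant $K$ on $P\times A(P)$.

Let $H$, $x$, $\nu$ and $s$ be as in (2.3). We may take $s>0$, reversing $e$ if necessary. Put $w=x-(s/2)e$.

First, $w\in H$. Otherwise $w\in\operatorname{bdry}H\subset D$, and $p(w,Aw)=0$. Take $c\in H$ and put $w_t=w+t(c-w)$ for $0<t<1$. By convexity, $H$ contains the segment with center $w_t$, direction $e$ and length $(1-t)s$. Hence

$$p(w_t,Aw_t)\ge(1-t)^2s^2/4,$$

which contradicts the continuity of $p$ as $t\searrow0$.

It follows that the open segment from $x-se$ to $x$ lies in $H$. Since $x\in D$, we get $p(w,Aw)=s^2/4$.

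Write $\nu=\nu'+\lambda e$ with $\nu'\perp e$. Here $\lambda=\langle\nu,e\rangle>0$, because $w\in H$. For small $t>0$, the point $w+t\nu'$ lies in $H$. The half-line from it in the direction $e$ reaches the supporting hyperplane $\{z\mid\langle\nu,z-x\rangle=0\}$ at distance $s/2-t|\nu'|^2/\lambda$. It meets $\operatorname{bdry}H\subset D$ no later than that. Thus

$$p(w,Aw+t\nu')\le t^2|\nu'|^2+\big(s/2-t|\nu'|^2/\lambda\big)^2 .$$

Subtracting this from $p(w,Aw)=s^2/4$ gives

$$Kt|\nu'|\ge ts|\nu'|^2/\lambda-O(t^2),$$

and so $s|\nu'|\le K\lambda$. Since $|\nu'|+\lambda\ge1$,

$$s\le s|\nu'|+s\lambda\le(K+\operatorname{diam}P)\,\lambda.$$

This is (2.3), with a constant independent of the hole. □

## 5. Examples

**Example 5.1** (round holes and flat holes). Remove from a polytope $P$, of dimension at least two, any family of disjoint open balls contained in it. What remains is stable for every $C^{1,1}$ objective. On the other hand, one smooth, strictly convex hole can destroy stability.

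**Detail.** The first assertion follows from Example 2.6 and Corollary 3.2, with $\kappa=\operatorname{diam}P$. It covers, for instance, the residual set of an Apollonian packing of a square.

For the second, remove $\{x\mid x_1^4+x_2^2<1\}$ from $[-2,2]^2$, and minimize $x_1^2$ subject to $x_2=u$. The optimal value on $[-1,1]$ is $\sqrt{1-u^2}$. □

We finish with an extreme case. Maio and Ntalampekos [5] constructed planar packings by strictly convex sets whose residual sets have dimension one. The packing below is an example of the same phenomenon in $\mathbb R^n$, arranged so that one chord constant serves for all the holes.

**Theorem 5.2** (a stable set of least dimension). *Let $n\ge2$, and let $P\subset\mathbb R^n$ be an $n$-dimensional polytope. There is a compact set $D$ with $\operatorname{con}D=P$ and the following properties.*

(a) *$D$ is stable for every $C^{1,1}$ objective.*

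(b) *$D$ has Hausdorff dimension $n-1$. No infinite compact set with affine hull $\mathbb R^n$ and property* (a) *has smaller dimension.*

(c) *If $0<\operatorname{rank}A<n$, then, whatever the real-valued objective $f_0$, the mapping $(w,u)\mapsto f((w,u),\cdot)$ isn't epi-sub-Lipschitz continuous on any neighborhood, relative to $\operatorname{dom}p$, of any point of $\operatorname{dom}p$.*

**Proof:** *The construction.* Take a sequence $y_j\in\operatorname{bdry}P$ that has every point of $\operatorname{bdry}P$ as a cluster point. Choose inductively pairwise disjoint closed balls $B_j\subset\operatorname{int}P$, with $B_j$ contained in the ball of radius $1/j$ about $y_j$. The set $O=\operatorname{int}P\setminus\bigcup B_j$ is open. Write it as a union of closed dyadic cubes with disjoint interiors and half-sides at most $1/(2n)$. Call these the *initial* cubes.

For a cube $Q$ with center $c$ and half-side $s\le1/(2n)$, let $H_Q$ be the intersection of the $2n$ open unit balls centered at the points $c\pm(1-s)e_i$, where the $e_i$ are the coordinate vectors. Then $H_Q\subset\operatorname{int}Q$.

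Moreover, $H_Q$ contains the concentric cube of half-side $s-ns^2$. Indeed, the squared distance from a point of that cube to any of the $2n$ centers is at most

$$(1-ns^2)^2+(n-1)s^2<1.$$

The *children* of $Q$ are the maximal closed dyadic cubes contained in the open set $O_Q=\operatorname{int}Q\setminus\operatorname{cl}H_Q$. They cover $O_Q$ and have disjoint interiors. Since a child misses the smaller concentric cube, its half-side $s'$ satisfies

$$s'\le ns^2/2\le s/4.\tag{5.1}$$

Let $D$ be obtained from $P$ by removing the interiors of the $B_j$ and the sets $H_Q$, where $Q$ runs through the initial cubes and all their descendants. These holes are pairwise disjoint. Each is an intersection of finitely many open balls of radius at most $1$. So (a) follows from Example 2.6 and Corollary 3.2.

*The dimension.* By maximality, a child of half-side $s'$ lies within distance $4\sqrt n\,s'$ of $\operatorname{bdry}Q\cup\operatorname{bdry}H_Q$. Both of these sets are boundaries of convex bodies contained in $Q$, so this neighborhood has volume at most $Cs^{n-1}s'$, with $C$ depending only on $n$. Hence $Q$ has at most $C(s/s')^{n-1}$ children of half-side $s'$.

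Fix $\varepsilon>0$. Summing over the dyadic values of $s'$ permitted by (5.1), we obtain

$$\sum_{\text{children of }Q}(s')^{n-1+\varepsilon}\le C_\varepsilon\,s^{\varepsilon}\,s^{n-1+\varepsilon},$$

where $C_\varepsilon$ depends only on $n$ and $\varepsilon$.

For one initial cube, let $M_k$ be the sum of $s^{n-1+\varepsilon}$ over its descendants of generation $k$. Their half-sides are at most $4^{-k}$, so $M_{k+1}\le C_\varepsilon4^{-k\varepsilon}M_k$, and $M_k\to0$. The points that lie in a descendant of every generation therefore form a set of Hausdorff dimension at most $n-1$.

There are countably many initial cubes. Every point of $D$ outside the resulting countably many sets lies on the boundary of $P$, of some $B_j$, of some $Q$ or of some $H_Q$. Thus $D$ has dimension at most $n-1$.

Conversely, by Theorem 4.6, an infinite compact set with affine hull $\mathbb R^n$ and property (a) contains the boundary of an $n$-dimensional polytope. Its dimension is therefore at least $n-1$. This proves (b).

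*Failure of epi-sub-Lipschitz continuity.* Let $0<\operatorname{rank}A<n$. Then $A(D)=A(P)=A(\operatorname{bdry}P)$. So any relative neighborhood of a point $(\bar w,\bar u)\in\operatorname{dom}p$ contains $\{\bar w\}\times A(B_j)$ for some $j$.

Let $c$ and $r$ be the center and radius of this ball, and let $a$ be a unit vector orthogonal to $\ker A$. Put

$$\bar x=c-ra\in D,\qquad u_t=A(\bar x+ta)\quad(0\le t<r).$$

Every $z\in S_A(u_t)$ satisfies $\langle a,z-\bar x\rangle=t$ and $|z-c|\ge r$. As in (4.2), this gives $|z-\bar x|\ge\sqrt{2rt}$.

Consequently, the point $(\bar x,f_0(\bar w,\bar x))$ of $\operatorname{epi}f((\bar w,u_0),\cdot)$ is at distance at least $\sqrt{2rt}$ from $\operatorname{epi}f((\bar w,u_t),\cdot)$. Epi-sub-Lipschitz continuity [10, Definitions 3.1 and 3.3] would bound this distance by a constant multiple of $|u_t-u_0|=t|Aa|$. Letting $t\searrow0$ proves (c). □

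The characterizations in Theorems 4.3 and 4.6 concern compact sets, and they use the freedom, present in [10, Proposition 4.4], to perturb the objective along with the right-hand side. Unbounded sets aren't classified here. Within that setting, the first theorem shows that Wets' proposition is optimal for the objectives it admits, and the second identifies all that is gained by requiring a Lipschitz gradient.
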